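\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1}}:}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{On the distance from convexity to SOS-convexity for the forms $(p^k)^\top W p^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mohan gave a semidefinite condition on $W$ under which the form $(p^k)^\top Wp^k$ is SOS-convex. This note measures how much of convexity such conditions must miss. It is shown that every convex quartic $(p^2)^\top Wp^2$ in $n$ variables can be made SOS-convex by multiplying each coefficient by a factor between $1$ and $O(n/\log^2 n)$, and that the order $n/\log^2 n$ is optimal. The lower bound comes from random geometric graphs and the upper bound from Ramsey theory. It follows that if the quartic is convex, then $(p^k)^\top Wp^k$ is SOS-convex for all $k\ge Cn/\log^2 n$. Lastly, for large $n$, a matrix is constructed for which this form is convex for every $k\ge2$, but is not SOS-convex for any $2\le k\le cn^{1/6}/\log^2 n$. Here $c,C>0$ are absolute constants, and for odd $k$ both properties refer to the positive orthant.
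\end{abstract}

\begin{IEEEkeywords}
Convexity, SOS-convexity, even quartic forms, random geometric graphs, Ramsey numbers
\end{IEEEkeywords}

\section{Introduction}
\noindent A polynomial can be used in a convex program only after its convexity has been verified, and this task is NP-hard already in degree four \cite{aopt}. The usual substitute is SOS-convexity \cite{hn}, which can be tested by semidefinite programming. Ahmadi and Parrilo \cite{ap} determined the degrees and dimensions in which the two notions differ. The question has also been studied within structured families, such as separable plus biquadratic forms \cite{ns}. A particularly simple family is
\begin{align}
f_{W,k}(p)=(p^k)^\top Wp^k=\sum_{i,j}W_{i,j}\,p_i^kp_j^k .
\end{align}
For $k=2$ it consists of all quartic forms that are even in each variable. Mohan \cite[Theorems 4 and 5]{mohan} proved that $f_{W,k}$ is SOS-convex if $W$ is non-negative and becomes positive semidefinite when its diagonal is multiplied by $2-1/k$. He also asked for necessary and sufficient conditions for convexity.\\

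\noindent The purpose of this work is to find how far that result can be improved. The first part gives an exact criterion for convexity for every $k\ge 2$, and an exact criterion for SOS-convexity for $k=2$. In particular, the multiplier $2-1/k$ can be raised to $2k-1$ and no further.\\

\noindent The second part contains the main result. The largest coefficientwise factor needed to pass from a convex even quartic to an SOS-convex one is of order exactly $n/\log^2n$. Thus some convex members of the family are almost a factor $n$ away from the reach of every SOS-convexity criterion. The example is a random geometric graph. Feige, Langberg and Schechtman \cite{fls} used such graphs to separate the chromatic and vector chromatic numbers by $n/\mathrm{polylog}\,n$, and the dimension $\log^2n$ used here also occurs in the Ramsey construction of Ma, Shen and Xie \cite{msx}. In the upper bound, the saving $\log^2n$ comes from Ramsey's theorem, as it does in the independent set algorithm of Boppana and Halld\'orsson \cite{bh}. The main work is to make this saving apply to matrices with arbitrary weights.\\

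\noindent The last part fixes a matrix $W$ whose quartic is convex, and raises $k$. The forms stay convex and eventually become SOS-convex, but the degree needed can grow as a power of $n$. This proof adapts the method of Grigoriev \cite{grig} and Schoenebeck \cite{sch}, with constraints given by linear codes as in \cite{tul,bcgvz} and a weighted version of the conflict graph of \cite{fglss}.\\

\noindent The next section collects the definitions and standard facts. The results follow, each with its proof and a short discussion, and the note ends with the questions that remain.

\section{Preliminaries}
\noindent Throughout, $W$ is a real symmetric $n\times n$ matrix, $n\ge2$, and $k\ge2$ is an integer. Powers, absolute values, the product $\circ$ and the relation $\le$ are taken element-wise, while $P\succeq0$ means that $P$ is symmetric positive semidefinite. The element-wise positive and negative parts of $X$ are $X_+$ and $X_-$, and $\langle W,X\rangle=\sum_{i,j} W_{i,j}X_{i,j}$. The submatrix of $M$ with rows $S$ and columns $T$ is $M_{S,T}$, the indicator vector of $S$ is $1_S$, and $J$ is the all-ones matrix. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may differ between statements.

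\head{Convexity and SOS-convexity} With $z=p^{k-1}\circ y$, differentiation gives
\begin{align}\label{hess}
H(p,y):=\frac{y^\top\nabla^2f_{W,k}(p)\,y}{2k}=k\,z^\top Wz+(k-1)\sum_{i,j}W_{i,j}\,p_i^{k-2}p_j^k\,y_i^2 .
\end{align}
For even $k$, convexity refers to $\R^n$, and SOS-convexity means that $H(p,y)$ is a sum of squares of polynomials. For odd $k$, convexity refers to the positive orthant, and SOS-convexity means that $H(q^2,y)$ is a sum of squares in $(q,y)$. In both cases, convexity is equivalent to $H\ge0$ for all $p>0$ and all $y$ (for even $k$, use sign symmetry and continuity).

Letting $p\to e_j$ in $H(p,e_i)/p_i^{k-2}$ shows that convexity forces $W_{i,j}\ge0$. Hence \emph{$W\ge0$ is assumed from now on}.

\head{Two matrix parameters} Define
\begin{align}
\kappa(W)&=\min\Big\{t\ge1:\ u^\top Wv\le t\sqrt{(u^\top Wu)(v^\top Wv)}\ \ \forall\, u,v\ge0\Big\},\\
\sigma(W)&=\min\big\{t\ge1:\ W\le P\le tW\text{ for some }P\succeq0\big\},
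\end{align}
with $\min\emptyset=\infty$. The Cauchy--Schwarz inequality for $Q$ gives, for $t\ge1$,
\begin{align}\label{test}
Q\succeq0,\quad W\le Q,\quad u^\top Qu\le t\,u^\top Wu\ \ \forall\,u\ge0\qquad\Longrightarrow\qquad\kappa(W)\le t.
\end{align}
In particular, $\kappa(W)\le\sigma(W)$. Separating the compact box $\{W\le P\le tW\}$ from the positive semidefinite cone gives, for $t\ge1$,
\begin{align}\label{dual}
\sigma(W)\le t\quad\Longleftrightarrow\quad\langle W,X_-\rangle\le t\,\langle W,X_+\rangle\ \ \forall\,X\succeq0 .
\end{align}

\head{Motzkin--Straus Theorem \cite{ms}} If a graph has adjacency matrix $A$ and independence number $\alpha$, then $u^\top(I+A)u\ge\|u\|_1^2/\alpha$ for all $u\ge0$. For a graph with $r$ vertices and $e$ edges, the all-ones vector gives Tur\'an's bound $\alpha\ge r^2/(r+2e)$.

\head{Erd\H{o}s--Szekeres Theorem \cite{es}} If every pair from a set of size $\binom{a+a'}{a}$ is red or blue, then there is a red clique of size $a+1$ or a blue clique of size $a'+1$.

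\head{Gaussian estimates \cite{ds}} If $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\Pr(F\le\mathbb{E}F-r)\le e^{-r^2/(2\lambda^2)}$. For $d\ge s$, all singular values of a $d\times s$ standard Gaussian matrix are within $\sqrt s+r$ of $\sqrt d$, except with probability at most $2e^{-r^2/2}$.

\section{The Main Results}

\head{Theorem 1} Let $W\ge0$ and $k\ge2$.
\begin{itemize}
\item[(a)] The form $f_{W,k}$ is convex if and only if $\kappa(W)\le2k-1$.
\item[(b)] The form $f_{W,k}$ is SOS-convex if $\sigma(W)\le2k-1$.
\item[(c)] The quartic $f_{W,2}$ is SOS-convex if and only if $\sigma(W)\le3$.
\end{itemize}

\head{Proof} (a) For $p>0$ and $x=p^k$, the last sum in \eqref{hess} is $\sum W_{i,j}z_i^2x_j/x_i$. Pairing $(i,j)$ with $(j,i)$ shows that it is at least $|z|^\top W|z|$. This value is approached by taking $x_i=|z_i|+\epsilon$ with $\epsilon\downarrow0$. So convexity is equivalent to
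\begin{align}\label{crit}
k\,z^\top Wz+(k-1)|z|^\top W|z|\ge0\quad\forall\,z\in\R^n .
\end{align}
If $z=u-v$ with $u,v\ge0$, then $|z|\le u+v$, and the left side of \eqref{crit} is at most
\begin{align}\label{uv}
(2k-1)(u^\top Wu+v^\top Wv)-2u^\top Wv,
\end{align}
with equality for $u=z_+$, $v=z_-$. Hence convexity is equivalent to non-negativity of \eqref{uv} for all $u,v\ge0$. Replacing $(u,v)$ by $(\theta u,v/\theta)$ and optimizing over $\theta>0$ gives (a).

(b) Let $P\succeq0$ and $W\le P\le(2k-1)W$. Expanding the squares verifies that
\begin{align*}
H=z^\top Pz+\frac14\sum_{i,j}(p_ip_j)^{k-2}\Big[\big((2k-1)W-P\big)_{i,j}(p_jy_i+p_iy_j)^2+(P-W)_{i,j}(p_jy_i-p_iy_j)^2\Big].
\end{align*}
This is the required certificate for either parity of $k$.

(c) For $k=2$, a sum of squares representation of $H$ consists of bilinear forms. Thus $H=\|\sum_{i,j} b_{ij}y_ip_j\|^2$ for some vectors $b_{ij}$. Let $P_{i,j}=b_{ii}^\top b_{jj}$, so that $P\succeq0$. Comparing coefficients gives, for $i\ne j$,
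\begin{align*}
P_{i,i}=3W_{i,i},\qquad\|b_{ij}\|^2=W_{i,j},\qquad P_{i,j}+b_{ij}^\top b_{ji}=2W_{i,j}.
\end{align*}
So $|P_{i,j}-2W_{i,j}|\le W_{i,j}$, and $W\le P\le3W$. The converse is (b).\done

\noindent Taking $P$ to be $W$ with its diagonal multiplied by $2k-1$ improves the multiplier in \cite{mohan} by a factor $k$. No larger multiplier is valid, because $\left[\begin{smallmatrix}1&w\\w&1\end{smallmatrix}\right]$ has $\kappa\ge w$. The theorem also gives a convex quartic that is not SOS-convex, and both facts can be checked by hand:
\begin{align}
\sum_{i\in\mathbb{Z}_7}p_i^2\big(p_i^2+3p_{i+2}^2+3p_{i+3}^2\big).
\end{align}
Here $W=I+\frac32A$, where $A$ joins two vertices of a regular heptagon if they make an obtuse angle at the center. This graph has independence number $2$, so the Motzkin--Straus theorem and \eqref{test} with $Q=\frac32J$ give $\kappa\le3$. The matrix $X_{i,j}=\cos(2\pi(i-j)/7)$ in \eqref{dual} gives $\sigma\ge\frac32(1+2\cos\frac{2\pi}7)>3.37$. The next result replaces the heptagon by random points in a higher dimension.

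\head{Theorem 2} For every sufficiently large $n$, there is an $n\times n$ matrix $W\ge0$ with
\begin{align}
\kappa(W)\le3\qquad\text{and}\qquad\sigma(W)\ge\frac{cn}{\log^2n}.
\end{align}

\head{Proof} Let $s=\lceil10^7\log n\rceil$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\R^{s^2}$. Write $G_S$ for the matrix with columns $g_i$, $i\in S$. Put $\phi(r)=\min\{1,10r_-\}$. For disjoint sets $S,T$ of size $s$, consider the event
\begin{align}\label{event}
\text{all singular values of }G_S\text{ lie in }[s/2,2s],\quad\text{and}\quad F:=\sum_{i\in S,\,j\in T}\phi(g_i^\top g_j/s)\ge0.4s^2 .
\end{align}
The first condition fails with probability at most $2e^{-s^2/32}$. Fix $G_S$ satisfying it. Each $g_i^\top g_j/s$ is then a centered Gaussian with standard deviation at least $1/2$, so it is below $-0.1$ with probability at least $0.42$. Hence $\mathbb{E}F\ge0.42s^2$. Changing $G_T$ by $\Delta$ changes $F$ by at most $10\|G_S^\top\Delta\|_F\le20s\|\Delta\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. So the second condition fails with probability at most $\exp(-s^2/(2\cdot10^6))$. There are at most $n^{2s}\le\exp(s^2/(5\cdot 10^6))$ pairs $(S,T)$. The vectors can therefore be fixed so that \eqref{event} holds for all of them.

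Let $A$ be the adjacency matrix of the graph in which $i$ and $j$ are joined if $g_i^\top g_j<0$, and set
\begin{align*}
W=100sI+A,\qquad Q=100sI+J.
\end{align*}
By \eqref{test}, the bound $\kappa(W)\le3$ follows once it is shown that
\begin{align}\label{copos}
3u^\top Au+200s\|u\|^2\ge1\qquad\text{for }u\ge0,\ \|u\|_1=1 .
\end{align}
It may be assumed that $\|u\|^2<1/(200s)$. Let $|S|=s$. The quantity $F$ is at most the number of edges between $S$ and $T$, so fewer than $s$ vertices outside $S$ have fewer than $0.4s$ neighbors in $S$. These vertices and $S$ together carry $u$-mass at most $\sqrt{2s}\,\|u\|<0.1$. Thus $(1_S/s)^\top Au\ge0.4\cdot0.9$.

Obtain $u'$ from $u$ by setting the entries larger than $1/(2s)$ to zero. The mass removed is at most $2s\|u\|^2<0.01$. The vector $u'/\|u'\|_1$ has entries at most $1/s$, so it is a convex combination of the vectors $1_S/s$. Hence $u^\top Au\ge u'^\top Au\ge0.99\cdot0.36>1/3$, which proves \eqref{copos}.

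Now let $X_{i,j}=g_i^\top g_j/s^2$. Then $X\succeq0$, $X_{i,i}\le4$, and $X$ is negative exactly on the edges. So $\langle W,X_+\rangle\le400sn$. Averaging \eqref{event} over all pairs $(S,T)$ gives
\begin{align*}
\langle W,X_-\rangle\ge\frac1{10s}\sum_{i\ne j}\phi(g_i^\top g_j/s)\ge\frac{0.04\,n(n-1)}{s}.
\end{align*}
By \eqref{dual}, $\sigma(W)\ge(n-1)/(10^4s^2)$.\done

\noindent One logarithm above comes from the diagonal of $W$, and the other from the size of the inner products. It is shown next that neither can be removed. The tool is a lemma which turns norm bounds on small submatrices into a mean square bound on almost all entries. In the lemma and in the proof of Theorem 4,
\begin{align*}
m=\lfloor(\log n)/40\rfloor,\qquad K=m^3,\qquad N=\lceil n^{0.9}\rceil .
\end{align*}

\head{Lemma 3} Let $n$ be sufficiently large and $|V|\le n$. Let $\mathcal F$ be a family of subsets of $V$ of size at most $K$, which contains all singletons and is closed under taking subsets. For $U\subseteq V$, let $\omega(U)$ be the largest size of a member of $\mathcal F$ inside $U$. Let $M$ be a symmetric matrix indexed by $V$, with $\|M_{S,T}\|\le1$ for all $S,T\in\mathcal F$.

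Then there are disjoint $N$-element sets $U_1,U_2,\ldots\subseteq V$, called parts, and a set $E\subseteq V\times V$ with $|E|\le n^{1.95}$, such that $E$ contains every pair with an index outside the parts and
\begin{align}\label{lem}
\sum_{(i,j)\notin E}w_iw_j\,h_ih_j\,M_{i,j}^2\le4n\|w\|^2\qquad\forall\,w\ge0 .
\end{align}
Here $h_i=\sqrt{a_i\min(a_i,m)}$, where $a_i=\omega(U_r)$ for $i\in U_r$.

\head{Proof} Choose the parts one after another. Each part minimizes $\omega$ among the $N$-subsets of the indices not yet used, and the process stops when fewer than $N$ remain. For $1\le b\le K$, let $V_b=\{i:a_i=b\}$. Then
\begin{align}\label{rich}
\text{every $N$-subset $U$ of $V_b$ contains a member of $\mathcal F$ of size $b$.}
\end{align}
Indeed, if $U_r$ is the first part that meets $U$, then $U$ was available at step $r$, and so $\omega(U)\ge\omega(U_r)=b$. By \eqref{rich}, all but fewer than $N$ indices of $V_b$ can be split into members of $\mathcal F$ of size $\min(b,m)$. Call these sets blocks. At most $(K+1)N$ indices of $V$ lie in no block.

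Call $j\in V_b$ heavy for a block $S$ if $\|M_{S,j}\|>2/\sqrt b$. The unit sphere of $\R^S$ has a $\frac12$-net with at most $5^m$ points, and each heavy $j$ satisfies $u^\top M_{S,j}>1/\sqrt b$ for some net point $u$. If $N$ indices of $V_b$ shared the same $u$, then \eqref{rich} would give $T\in\mathcal F$ of size $b$ with $\|u^\top M_{S,T}\|>1$, a contradiction. So at most $K5^mN$ indices are heavy for any one block.

Let $E$ consist of the pairs in which one index lies in no block, or is heavy for the block of the other. This set is symmetric. Since $5^m\le n^{0.041}$,
\begin{align*}
|E|\le2n(K+1)N+2nK5^mN\le n^{1.95}.
\end{align*}
For each fixed $j$, summing block by block gives
\begin{align*}
\sum_{i:\,(i,j)\notin E}\min(a_i,m)\,a_j\,M_{i,j}^2\le\sum_{\text{blocks }S}4|S|\le4n .
\end{align*}
Finally, $2w_iw_jh_ih_j\le w_j^2\min(a_i,m)a_j+w_i^2\min(a_j,m)a_i$, and \eqref{lem} follows.\done

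\head{Theorem 4} Every $n\times n$ matrix $W\ge0$ satisfies
\begin{align}
\sigma(W)\le C\,\kappa(W)\,\frac{n}{\log^2n}.
\end{align}

\head{Proof} Assume that $\kappa=\kappa(W)$ is finite. The criterion \eqref{dual} is used. Let $X\succeq0$ and $w_i=\sqrt{W_{i,i}X_{i,i}}$. Then
\begin{align}\label{entry}
W_{i,j}|X_{i,j}|\le\kappa w_iw_j,\qquad\|w\|^2\le\langle W,X_+\rangle .
\end{align}
This gives $\langle W,X_-\rangle\le\kappa n\langle W,X_+\rangle$, which settles bounded $n$ and the case $\langle W,X_+\rangle=0$. So let $n$ be large, and scale $X$ so that $\langle W,X_+\rangle=n$. Then $\|w\|^2\le n$ and $\|w\|_1\le n$. It suffices to prove that
\begin{align}\label{goal}
\sum_{i,j}W_{i,j}|X_{i,j}|\le35\kappa n^2/m^2 .
\end{align}
Let $V=\{i:w_i\ge m^{-2}\}$. By \eqref{entry}, the pairs outside $V\times V$ contribute at most $2\kappa n^2/m^2$. On $V$, define
\begin{align*}
A_{i,j}=\frac{W_{i,j}}{\sqrt{W_{i,i}W_{j,j}}},\qquad Y_{i,j}=\frac{X_{i,j}}{\sqrt{X_{i,i}X_{j,j}}}.
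\end{align*}
Both matrices have unit diagonal. Moreover, $\kappa(A)\le\kappa$, $Y\succeq0$, and $W_{i,j}X_{i,j}=w_iw_jA_{i,j}Y_{i,j}$.

\smallskip\noindent\emph{Two colors.} Call a pair red if $A_{i,j}\le1/K$, and blue if $Y_{i,j}\le1/K$. A pair may have both colors. An ordered pair with neither color contributes at least $m^{-4}K^{-2}$ to $\langle W,X_+\rangle$. So there are at most $nm^{10}$ such pairs, the diagonal included.

Let $\mathcal F$ and $\mathcal F'$ be the families of red and of blue cliques of size at most $K$. A vector $u\ge0$ supported on a member of $\mathcal F$ has $u^\top Au\le\|u\|^2+\|u\|_1^2/K\le2\|u\|^2$. The norm of a non-negative matrix is attained on non-negative vectors, so $\|A_{S,T}\|\le2\kappa$ for $S,T\in\mathcal F$.

Likewise, $u^\top Yu\le2\|u\|^2$ for $u\ge0$ supported on a member of $\mathcal F'$. For a signed vector with such a support, $u^\top Yu\le2u_+^\top Yu_++2u_-^\top Yu_-\le4\|u\|^2$. By Cauchy--Schwarz, $\|Y_{S,T}\|\le4$ for $S,T\in\mathcal F'$.

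Apply Lemma 3 to $(A/(2\kappa),\mathcal F)$ and to $(Y/4,\mathcal F')$, and mark the objects from the second application with primes.

\smallskip\noindent\emph{The Ramsey step.} There are at most $n^{0.2}$ cells $U_r\cap U'_{r'}$. Call a cell small if it has fewer than $n^{0.7}$ elements. The small cells contain at most $n^{0.9}$ indices in total. It is claimed that every index $i$ in a cell that is not small satisfies
\begin{align}\label{ramsey}
h_ih_i'\ge m^2 .
\end{align}
Write $a=a_i$ and $a'=a_i'$. The argument is symmetric in the colors, so let $a\le a'$. The claim is immediate if $a\ge m$ or $a'=K$. Otherwise $a<m$ and $a'<K$, and the cell has no red clique of size $a+1$ and no blue clique of size $a'+1$. By Tur\'an's bound, the cell has a subset of size at least $n^{1.4}/(nm^{10})\ge n^{1/3}$ in which all pairs of distinct indices are colored. The Erd\H{o}s--Szekeres theorem and the inequality $\log(2ex)\le3x^{1/3}$ now give
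\begin{align*}
3m\le\tfrac13\log n\le\log\binom{a+a'}{a}\le a\log\frac{2ea'}{a}\le3(a^2a')^{1/3}.
\end{align*}
Thus $a^2a'\ge m^3$. In particular $a'\ge m$, and so $(h_ih_i')^2=a^2a'm\ge m^4$. This proves \eqref{ramsey}.

\smallskip\noindent\emph{Summation.} Let $E^*\subseteq V\times V$ consist of $E$, $E'$ and the pairs with an index in a small cell. Then $|E^*|\le4n^{1.95}$. By \eqref{entry} and Cauchy--Schwarz, these pairs contribute at most $\kappa|E^*|^{1/2}\|w\|^2\le2\kappa n^{1.975}\le\kappa n^2/m^2$. By \eqref{ramsey}, Cauchy--Schwarz and \eqref{lem}, the remaining pairs contribute at most
\begin{align*}
\frac1{m^2}\Big(\sum_{(i,j)\notin E}w_iw_jh_ih_jA_{i,j}^2\Big)^{1/2}\Big(\sum_{(i,j)\notin E'}w_iw_jh_i'h_j'Y_{i,j}^2\Big)^{1/2}\le\frac{4\kappa n\cdot8n}{m^2}.
\end{align*}
Adding the three contributions gives \eqref{goal}.\done

\head{Corollary 5}
\begin{itemize}
\item[(a)] If $f_{W,2}$ is convex, then $f_{W',2}$ is SOS-convex for some $W'$ with $W\le W'\le(Cn/\log^2n)\,W$.
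\item[(b)] For every sufficiently large $n$, there is a convex $f_{W,2}$ such that $f_{W',2}$ is not SOS-convex for any symmetric $W'$ with $W\le W'\le(cn/\log^2n)\,W$.
\item[(c)] If $f_{W,2}$ is convex, then $f_{W,k}$ is convex for all $k\ge2$, and SOS-convex for all $k\ge Cn/\log^2n$.
\end{itemize}

\head{Proof} If $f_{W,2}$ is convex, then $\kappa(W)\le3$ by Theorem 1, and $\sigma(W)=O(n/\log^2n)$ by Theorem 4. Part (c) follows from Theorem 1. For (a), let $W'$ be the matrix $P$ in the definition of $\sigma(W)$, so that $\sigma(W')=1$. For (b), take $W$ from Theorem 2. If $W\le W'\le tW$ and $f_{W',2}$ is SOS-convex, then Theorem 1(c) gives $\sigma(W)\le t\,\sigma(W')\le3t$.\done

\noindent The matrix $W'$ in (a) is non-negative and positive semidefinite, so it satisfies the hypothesis in \cite{mohan}. By (b), replacing that hypothesis with the full SOS-convexity test improves the worst-case factor by only a constant.

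Part (c) raises the question of whether $k$ has to grow with $n$. Theorem 2 does not answer it, because the necessary condition in Theorem 1(c) was proved only for $k=2$. A different example is used.

\head{Theorem 6} For every sufficiently large $n$, there is an $n\times n$ matrix $W\ge0$ such that $f_{W,k}$ is convex for all $k\ge2$, but is not SOS-convex for any $k$ with $2\le k\le cn^{1/6}/\log^2n$.

\head{Proof} Let $t=2^b$ with $b$ large. In this proof, $M=2^{21}t^4$, $N=tM$ and $n=2tN=2^{22}t^6$. Other values of $n$ are handled by appending zero rows and columns.

\smallskip\noindent\emph{A random system.} Take $N$ variables $\xi_\nu\in\{\pm1\}$, arranged in $t$ groups of size $M$. The groups are indexed by $\gamma\in\mathbb F_2^b$. For each $\ell\in\{1,\dots,N\}$, called a constraint, and each $\gamma$, choose a variable $\nu(\ell,\gamma)$ from group $\gamma$ and a sign $\epsilon_{\ell,\gamma}$. All choices are uniform and independent.

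The $n$ indices of $W$ are the pairs $i=(\ell,\alpha)$, where $\alpha:\mathbb F_2^b\to\mathbb F_2$ is affine. Let $x_i\in\R^N$ have the entry $\epsilon_{\ell,\gamma}(-1)^{\alpha(\gamma)}$ at $\nu(\ell,\gamma)$ for each $\gamma$, and zeros elsewhere. With positive probability, the following hold together.
\begin{itemize}
\item[(i)] Every variable occurs in at most $2t$ constraints.
\item[(ii)] Any $h$ constraints, $1\le h\le2t$, involve more than $th-\beta h$ variables, where $\beta=2-1/(2b)$.
\item[(iii)] $\|\sum_{i\in S}x_i\|^2\le24t|S|\log n$ whenever the indices in $S$ belong to distinct constraints.
\end{itemize}
By Chernoff's bound, (i) fails with probability at most $Ne^{-t/3}=o(1)$. For (ii), reveal the $th$ variables of $h$ given constraints in turn. Each repeats an earlier one with conditional probability at most $h/M$. So there are at least $\beta h$ repeats with probability at most $(eth/M)^{\beta h}$. A union bound shows that (ii) fails with probability at most
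\begin{align*}
\sum_{h=1}^{2t}\Big[(et)^{1+\beta}(h/M)^{\beta-1}\Big]^h\le\sum_{h\ge1}\big(e^3\,2^{3/2}\,2^{-10}\big)^h<0.1 .
\end{align*}
For (iii), fix the choices $\nu(\ell,\gamma)$ so that (i) holds. The coordinates $Z_\nu$ of $\sum_{i\in S}x_i$ are independent sums of $d_\nu\le2t$ random signs, and $\sum_\nu d_\nu=t|S|$. With $g$ a standard Gaussian,
\begin{align*}
\mathbb Ee^{Z_\nu^2/(8t)}=\mathbb Ee^{gZ_\nu/(2\sqrt t)}\le\mathbb Ee^{g^2d_\nu/(8t)}=\Big(1-\frac{d_\nu}{4t}\Big)^{-1/2}\le e^{d_\nu/(4t)}.
\end{align*}
So a given $S$ violates (iii) with probability at most $(e^{1/4}n^{-3})^{|S|}$, and the sum over non-empty $S$ is $o(1)$. Fix a system satisfying (i)--(iii).

\smallskip\noindent\emph{The matrix and its convexity.} Let $B_{i,j}=|x_i|^\top|x_j|$ and $G_{i,j}=x_i^\top x_j$. Let $R_{i,j}=1$ if $i$ and $j$ belong to the same constraint, and $R_{i,j}=0$ otherwise. With $\delta=24t\log^2n$, define
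\begin{align}
W=B-G+2\delta R .
\end{align}
It is claimed that $u^\top Gu\le\delta\,u^\top Ru$ for $u\ge0$. The right side depends only on the totals $\sum_\alpha u_{(\ell,\alpha)}$, and the left side is convex in $u$. So it suffices to treat vectors supported on one index from each constraint. Number these indices so that $u_1\ge\dots\ge u_N$, and put $u_{N+1}=0$. Summation by parts, (iii) and the bound $\sum_{r\le N}1/r\le\log n$ give
\begin{align*}
\Big\|\sum_ru_rx_r\Big\|\le\sqrt{24t\log n}\,\sum_r(u_r-u_{r+1})\sqrt r\le\sqrt{24t\log n}\,\sum_r\frac{u_r}{\sqrt r}\le\sqrt\delta\,\|u\|,
\end{align*}
as claimed. Consequently
\begin{align}\label{lowW}
u^\top Wu\ge u^\top(B+\delta R)u\qquad\forall\,u\ge0 .
\end{align}
Since $0\le W\le2(B+\delta R)$ and $B+\delta R\succeq0$, \eqref{test} gives $\kappa(W)\le2$. By Theorem 1, every $f_{W,k}$ is convex.

\smallskip\noindent\emph{A functional that is non-negative on squares.} This step follows \cite{grig,sch}. Polynomials in $\xi$ are reduced using $\xi_\nu^2=1$. Write $\zeta_{\ell,\gamma}=\epsilon_{\ell,\gamma}\xi_{\nu(\ell,\gamma)}$. Let $\mathcal C$ be the family of subsets of $\mathbb F_2^b$ with even size and zero sum. It is closed under symmetric difference, and its non-empty members have at least four elements. For $\tau=(\tau_1,\dots,\tau_N)\in\mathcal C^N$, let $|\tau|$ be the number of non-empty $\tau_\ell$, and let
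\begin{align*}
\chi_\tau=\prod_\ell\prod_{\gamma\in\tau_\ell}\zeta_{\ell,\gamma}.
\end{align*}
Each repeat of a variable lowers the degree of this signed monomial by at most two. So by (ii),
\begin{align}\label{width}
\deg\chi_\tau\ge(4-2\beta)|\tau|=|\tau|/b\qquad\text{whenever }|\tau|\le2t .
\end{align}
Let $\Gamma=\{\chi_\tau:|\tau|\le t\}$. A product of two members of $\Gamma$ is some $\chi_\tau$ with $|\tau|\le2t$. By \eqref{width}, it never equals $-1$, and it belongs to $\Gamma$ if its degree is at most $t/b$.

Define a linear functional $L$ on polynomials of degree at most $t/b$ as follows. For a monomial $\mu$, put $L(\mu)=1$ if $\mu\in\Gamma$, $L(\mu)=-1$ if $-\mu\in\Gamma$, and $L(\mu)=0$ otherwise. Then $L(1)=1$, and the closure property of $\Gamma$ gives
\begin{align}\label{inv}
L(\chi g)=L(g)\qquad\text{for }\chi\in\Gamma,\ \ \deg\chi+\deg g\le t/b .
\end{align}
The same property shows that $L(\mu\mu')\ne0$ is an equivalence relation on the monomials of degree at most $t/(2b)$, and that $L(\mu\mu')=L(\mu\mu_0)L(\mu'\mu_0)$ within the class of $\mu_0$. The matrix $(L(\mu\mu'))$ on these monomials is therefore positive semidefinite.

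Let $\Lambda=\{0,e_1,\dots,e_b\}\subset\mathbb F_2^b$. From here on, $u$ is the vector of polynomials
\begin{align*}
u_{(\ell,\alpha)}(\xi)=\prod_{\gamma\in\Lambda}\frac{1+(-1)^{\alpha(\gamma)}\zeta_{\ell,\gamma}}2 .
\end{align*}
These have degree $b+1$ and take values in $\{0,1\}$. For each $\ell$ and $\xi$, exactly one of them equals $1$. Hence $u^\top Ru=N$ identically.

For $\gamma\notin\Lambda$, there is $T\subseteq\Lambda$ with $T\cup\{\gamma\}\in\mathcal C$, and every affine function sums to zero over this set. The corresponding $\chi\in\Gamma$ in constraint $\ell$ thus satisfies $\chi\,\zeta_{\ell,\gamma}u_{(\ell,\alpha)}=(-1)^{\alpha(\gamma)}u_{(\ell,\alpha)}$. For $\gamma\in\Lambda$, the same identity holds with $\chi=1$. Since $3b+5\le t/b$, \eqref{inv} yields
\begin{align*}
L(\xi_\nu u_iu_j)=(x_i)_\nu\,L(u_iu_j)\qquad\text{whenever }(x_i)_\nu\ne0 .
\end{align*}
If $B_{i,j}\ne G_{i,j}$, then $x_i$ and $x_j$ have opposite signs at some $\nu$, and hence $L(u_iu_j)=0$. This gives the equality in
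\begin{align}\label{two}
L(u^\top Wu)=2\delta N,\qquad\bar u^\top W\bar u\ge t^2N,\qquad\text{where }\bar u=L(u).
\end{align}
For the inequality, note that $\bar u_i=L(u_i^2)\ge0$, and that the $N$ entries of $\sum_i\bar u_i|x_i|$ add up to $tN$. So $\bar u^\top B\bar u\ge t^2N$, and \eqref{lowW} applies.

\smallskip\noindent\emph{Failure of SOS-convexity.} Suppose that $f_{W,k}$ is SOS-convex and that
\begin{align}\label{range}
2k-1<\frac{t}{48\log^2n}=\frac{t^2}{2\delta}.
\end{align}
For either parity of $k$, the form $H(q^2,y)$ is a sum of squares of forms of degree $2k-1$. Take a second copy $\xi'$ of the variables, let $v=u(\xi')$, and let $L_2=L\otimes L$. A tensor product of positive semidefinite matrices is positive semidefinite, so $L_2(g^2)\ge0$ whenever $g$ has degree at most $t/(2b)$ in each copy. Substitute $q=y=u-v$. Since \eqref{range} implies $(2k-1)(b+1)\le t/(2b)$, it follows that $L_2(H(y^2,y))\ge0$.

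On the other hand, the entries of $y$ take values in $\{0,\pm1\}$. With $p=y^2$, \eqref{hess} becomes
\begin{align*}
H(y^2,y)=k\,y^\top Wy+(k-1)\,p^\top Wp .
\end{align*}
Also $u+v=p+2\,u\circ v$. Hence $(u+v)^\top W(u+v)-p^\top Wp$ is a non-negative combination of $\{0,1\}$-valued polynomials of degree at most $2(b+1)$ in each copy. Each of these equals its own square, so $L_2$ is non-negative on it. By \eqref{two} and \eqref{range},
\begin{align*}
L_2\big(H(y^2,y)\big)\le L_2\big((2k-1)(u^\top Wu+v^\top Wv)-2u^\top Wv\big)\le2N\big(2\delta(2k-1)-t^2\big)<0 .
\end{align*}
This is a contradiction. Since $t=(n/2^{22})^{1/6}$, the theorem follows.\done

\section{Conclusion}
\noindent For even quartic forms, the worst-case coefficientwise distance from convexity to SOS-convexity is now known up to a constant factor. The constants obtained here are far apart, and no attempt was made to optimize them. The degree question is settled only in part. The least $k_0$ such that convexity of $f_{W,2}$ forces SOS-convexity of $f_{W,k}$ for all $k\ge k_0$ lies between $cn^{1/6}/\log^2n$ and $Cn/\log^2n$, and its exponent remains open. An exact description of SOS-convexity for $k\ge3$, in the manner of Theorem 1(c), would be a natural step towards finding it.

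\end{document}
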